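\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mS}{\mathfrak{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\hy}{\hat{\mathbf{y}}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\norm}[1]{\left\|#1\right\|_\infty}
\newcommand{\done}{\hfill$\blacksquare$}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\title{Dominance Functions as Envelopes:\\ A Short Proof of a Safety Characterization for Monotone Systems}
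\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Galarza-Jimenez, Zamani, and Jafarpour: a disturbance-free monotone discrete-time system, whose unsafe set is a union of upper- and lower-closed sets, is safe exactly when an explicit inf--max combination of its \emph{dominance functions} is a barrier certificate.
We observe that this combination is an \emph{envelope}, the largest function obeying prescribed bounds on the order intervals spanned by two points of a trajectory.
Its composition with the dynamics obeys the same bounds, which gives dissipation. Its zero sublevel set is the union of the intervals, which gives both directions of the equivalence.
With the infimum and the maximum exchanged, the proof covers systems with disturbances, for the same class of unsafe sets.
The envelope argument also yields the dissipation of controlled dominance functions, for state and input monotone systems with monotone feedback, and of robust dominance functions, under Lipschitz bounds and a condition on the state set that every box satisfies. An example shows that this last condition cannot be dropped.
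\end{abstract}

\noindent\textbf{Keywords:} Safety Verification $\cdot$ Barrier Certificates $\cdot$ Monotone Systems $\cdot$ Dominance Functions.

\section{Introduction}
A safety requirement asks that a system avoid certain states for all time, even when its behavior is known only through recorded trajectories.
Barrier certificates~\cite{PJ} reduce this requirement to three inequalities on a scalar function.
In discrete time, every safe system has such a certificate, which can be read off from its reachable set; see, e.g.,~\cite{MTZ}. The question of interest is therefore which structured families of functions contain one.

For monotone systems, earlier work uses trajectories in two ways.
\emph{Set-based} constructions obtain invariant sets as lower closures of suitable trajectories; see Sadraddini and Belta~\cite{SB} and Saoud and Arcak~\cite[Proposition~7]{SA}.
\emph{Function-based} constructions obtain Lyapunov functions by comparing the state with a single dominating trajectory~\cite{RRD,DIRR}.

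Galarza-Jimenez, Zamani, and Jafarpour~\cite{GZJ} give a function-based construction for safety. Their dominance functions record the last time at which a trajectory lies above, or below, a given state.
Their main characterization~\cite[Theorem~2]{GZJ} concerns disturbance-free monotone systems whose unsafe set is a union of upper- and lower-closed sets. It says that such a system is safe if and only if one explicit combination of dominance functions is a barrier certificate.
The proof first shows that upper and lower dominance functions do not increase along the dynamics~\cite[Theorem~1]{GZJ}, using a case distinction and a chain of inequalities between infima for each kind. It then carries this property through a maximum and an infimum, checks the two sign conditions, and invokes the soundness of barrier certificates for the converse. We know of no other proof.

\paragraph*{Contributions}
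First, we prove this characterization in full, for the same certificate, by writing the certificate in terms of order intervals (Theorem~\ref{thm:main}). The only auxiliary result is a three-line observation about largest functions (Lemma~\ref{lem:env}), and the dissipation of individual dominance functions is not needed.
Second, we show that the same proof characterizes safety under disturbances, for the same unsafe sets, once the infimum and the maximum are exchanged (Proposition~\ref{prop:dist}).
Finally, we derive from the same lemma the accompanying dissipation and soundness results for verification and control.

Our Theorems~\ref{thm:robust}--\ref{thm:tcbc} are numbered as their counterparts in~\cite{GZJ}, and no result of that paper is used in our proofs.
When disturbances are present, Theorems~\ref{thm:robust} and~\ref{thm:trbc} require Lipschitz bounds, as in~\cite{GZJ}, and also a condition on the state set. The original proof uses such a condition tacitly, and Example~\ref{ex:domain} shows that both statements fail without one. Theorem~\ref{thm:main} needs neither hypothesis.
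We do not treat the sampling-based computation of certificates in~\cite[Theorems~6, 8, and~9]{GZJ}.

\section{Notation and Preliminaries}
Let $\NN=\{0,1,2,\ldots\}$ and $\one=(1,\ldots,1)\in\RR^n$. Vectors are ordered componentwise.
Intervals are taken inside the state set $\mX\subseteq\RR^n$, so that $[y,z]=\{x\in\mX\mid y\le x\le z\}$, which may be empty.
A subset of $\mX$ is \emph{lower (upper) closed} if it contains every point of $\mX$ lying below (above) one of its points.
We fix $\alpha>1$ and take all infima in $[0,\alpha]$; thus $\inf\emptyset=\alpha$. For $A,C\subseteq[0,\alpha]$,
\begin{equation}\label{eq:maxinf}
\max\{\inf A,\inf C\}=\inf\{\max\{a,c\}\mid a\in A,\ c\in C\},
\end{equation}
because $a$ and $c$ can approach their infima independently, and both sides equal $\alpha$ if either set is empty.

\subsection{Discrete-time Monotone Systems}
We use the setting of~\cite{GZJ}, except that continuity of the dynamics is not required.

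\begin{definition}[Monotone Systems]
A system $\mS=(\mX,\mX_0,\mV,f)$ consists of a state set $\mX\subseteq\RR^n$, a nonempty initial set $\mX_0\subseteq\mX$, a nonempty input set $\mV\subseteq\RR^d$, and a map $f:\mX\times\mV\to\mX$. It is
\begin{enumerate}
\item \emph{state monotone (SM)} if $f(x,v)\le f(x',v)$ whenever $x\le x'$;
\item \emph{state and input monotone (SIM)} if $f(x,v)\le f(x',v')$ whenever $x\le x'$ and $v\le v'$.
\end{enumerate}
\end{definition}

A \emph{trajectory} is a sequence in $\mX$ with $\mathbf{x}(t+1)=f(\mathbf{x}(t),\mathbf{v}(t))$ for some inputs $\mathbf{v}(t)\in\mV$, $t\in\NN$. The trajectories that start in $\mX_0$ form the set $\Sigma$.
We write $\mW$ for a set of disturbance inputs and $\mU$ for a set of control inputs.
The system is \emph{disturbance-free} if $\mW$ is a single point, and we then write $f(x)$. This case is denoted by $\mW=\emptyset$ in~\cite{GZJ}.
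A set is \emph{forward invariant} under a map if the map sends the set into itself.

\begin{definition}[Safety]
Given an unsafe set $\mX_u\subseteq\mX$, the system is \emph{robustly safe} if no trajectory in $\Sigma$ meets $\mX_u$. It is \emph{controlled safe} if each point of $\mX_0$ is the start of some trajectory that avoids $\mX_u$.
\end{definition}

\begin{definition}[Robust Barrier Certificate (RBC)]
An RBC for $(\mX,\mX_0,\mW,f)$ and $\mX_u$ is a function $\BB:\mX\to\RR$ such that
\begin{subequations}
\begin{align}
\BB&\le0 &&\text{on }\mX_0,\label{eq:b1}\\
\BB&>0 &&\text{on }\mX_u,\label{eq:b2}\\
\BB(f(x,w))&\le\BB(x) &&\text{for all }(x,w)\in\mX\times\mW.\label{eq:b3}
\end{align}
\end{subequations}
\end{definition}

\subsection{Problem Formulation}
The characterization of safety concerns the following unsafe sets.

\begin{assumption}[Order-closed Unsafe Set]\label{as:unsafe}
The set $\mX_u$ is a union of sets, each of which is upper closed or lower closed.
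\end{assumption}

We use this assumption only through its immediate consequence that, for $y,z\in\mX$,
\begin{equation}\label{eq:convex}
[y,z]\cap\mX_u\neq\emptyset\quad\Longrightarrow\quad y\in\mX_u\ \text{ or }\ z\in\mX_u.
\end{equation}

\begin{problem}[Characterization of Safety]\label{prob:char}
For an SM system satisfying Assumption~\ref{as:unsafe}, build from $\Sigma$ a function that is an RBC exactly when the system is robustly safe.
\end{problem}

\begin{problem}[Certification from Finitely Many Trajectories]\label{prob:finite}
For an arbitrary unsafe set, give conditions on finitely many trajectories that imply robust or controlled safety.
\end{problem}

Both problems are addressed in~\cite{GZJ}. Our aim is to derive the solutions given there from a single principle.

\section{Envelope-based Robust Verification}
In this section, we state that principle and apply it to robust safety. The principle itself involves neither an order nor a system.

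\begin{definition}[Envelope]
The \emph{envelope} of a sequence $K=(K_t)_{t\in\NN}$ of subsets of $\mX$ is the function
\[
V_K(x):=\inf\left\{\tfrac1{t+1}\;\middle|\;x\in K_t\right\},\qquad x\in\mX.
\]
\end{definition}

The envelope is at most $1$ on $\bigcup_tK_t$ and equals $\alpha>1$ elsewhere.

\begin{lemma}[Envelope Principle]\label{lem:env}
If $g:\mX\to\mX$ maps each $K_t$ into $K_t\cup K_{t+1}$, then $V_K\circ g\le V_K$.
\end{lemma}
\paragraph*{Proof:}
By the definition of an infimum, $V_K$ is the largest function $\mX\to[0,\alpha]$ that is at most $\frac1{t+1}$ on $K_t$ for every $t$. Since $V_K\le\frac1{t+1}$ on $K_t\cup K_{t+1}$, the composition $V_K\circ g$ is also such a function. \done

\subsection{Robust Dominance Functions}
We now recall the functions of~\cite[Definitions~7 and~8]{GZJ}.

\begin{definition}[Dominance Functions]\label{def:dom}
The \emph{upper} and \emph{lower dominance functions} of a trajectory $\tx$, with margins $r_t\ge0$, are
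\begin{equation}\label{eq:PQ}
\PP^{\tx}(x):=\inf\left\{\tfrac1{t+1}\;\middle|\;x\le\tx(t)+r_t\one\right\},\qquad
\QQ^{\tx}(x):=\inf\left\{\tfrac1{t+1}\;\middle|\;x\ge\tx(t)-r_t\one\right\}.
\end{equation}
\end{definition}

In~\cite{GZJ}, each function is defined by three cases. Its value is $\frac1{t+1}$ if $t$ is the last time at which the comparison holds, $0$ if the comparison holds at arbitrarily late times, and $\alpha$ if it never holds. Formula~\eqref{eq:PQ} gives the same value in each case.

For a disturbance-free system the margins are zero, and we could pass directly to Theorem~\ref{thm:main}. The rest of this subsection serves Problem~\ref{prob:finite}, where the margins account for unknown disturbances.

\begin{assumption}[Lipschitz Margins]\label{as:lip}
The map $f$ is $L_x$-Lipschitz in $x$ and $L_w$-Lipschitz in $w$, and $\mW$ has diameter at most $D_w<\infty$, all in the norm $\norm{\cdot}$. The margins are $r_0=0$ and $r_{t+1}=L_xr_t+L_wD_w$.
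\end{assumption}

\begin{assumption}[State Set]\label{as:domain}
Either (i) $\tx(t)\pm r_t\one\in\mX$ for every $t$, or (ii) $\mX$ contains the componentwise maximum and minimum of any two of its points.
\end{assumption}

The proof of~\cite[Theorem~1]{GZJ} evaluates $f$ at $\tx(t)\pm r_t\one$, and so presupposes~(i). Alternative~(ii) covers every box, including those that the inflated trajectory leaves.

\begin{theorem}[Properties of Robust Dominance Functions]\label{thm:robust}
Let $\tx$ be a trajectory of an SM system $(\mX,\mX_0,\mW,f)$. Suppose that the system is disturbance-free and the margins are zero, or that Assumptions~\ref{as:lip} and~\ref{as:domain} hold. Then:
\begin{enumerate}
\item (Monotonicity) $\PP^{\tx}$ and $-\QQ^{\tx}$ are nondecreasing.
\item (Dissipation) $\PP^{\tx}$ and $\QQ^{\tx}$ satisfy~\eqref{eq:b3}.
\item (Invariance) Their sublevel sets are forward invariant under $f(\cdot,w)$ for every $w\in\mW$.
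\end{enumerate}
\end{theorem}
\paragraph*{Proof:} See Appendix~\ref{ap:robust}. \done

\subsection{Trajectory-based Robust Barrier Certificates}
The next result is the characterization of~\cite[Theorem~2]{GZJ}. The idea of the proof is that the whole certificate, up to a constant, is a single envelope.

\begin{theorem}[Dominance Functions Characterize Safety]\label{thm:main}
Let $\mS$ be a disturbance-free SM system whose unsafe set satisfies Assumption~\ref{as:unsafe}, and take zero margins. The following are equivalent:
\begin{enumerate}
\item $\mS$ is robustly safe;
\item the function
\begin{equation}\label{eq:B}
\BB(x):=\inf_{\hx\in\Sigma}\max\left\{\PP^{\hx}(x),\QQ^{\hx}(x)\right\}-1
\end{equation}
is an RBC.
\end{enumerate}
\end{theorem}
\paragraph*{Proof:}
By~\eqref{eq:maxinf}, the maximum in~\eqref{eq:B} is the infimum of $1/(1+\min\{s,t\})$ over the pairs $s,t$ with $\hx(s)\le x\le\hx(t)$. Hence
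\begin{equation}\label{eq:K}
\BB+1=V_K,\qquad K_m:=\bigcup\big\{\,[\hx(s),\hx(t)]\;\big|\;\hx\in\Sigma,\ \min\{s,t\}=m\,\big\}.
\end{equation}
Condition~\eqref{eq:b1} holds because $\mX_0\subseteq K_0$.
Condition~\eqref{eq:b3} holds by Lemma~\ref{lem:env}, because the monotone map $f$ sends $[\hx(s),\hx(t)]$ into $[\hx(s+1),\hx(t+1)]$.
Thus $\BB$ is an RBC if and only if~\eqref{eq:b2} holds, that is, if and only if no interval $[\hx(s),\hx(t)]$ meets $\mX_u$.
By~\eqref{eq:convex} in one direction, and by taking $s=t$ in the other, this is equivalent to $\hx(t)\notin\mX_u$ for all $\hx\in\Sigma$ and $t\in\NN$, which is robust safety. \done

\medskip
Under disturbances, the successors of two points of one trajectory need not lie on a common trajectory. We therefore let the endpoints of an interval come from different trajectories, which amounts to exchanging the infimum and the maximum in~\eqref{eq:B}. This solves Problem~\ref{prob:char} for an arbitrary disturbance set.

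\begin{proposition}[Characterization under Disturbances]\label{prop:dist}
Let $\mS=(\mX,\mX_0,\mW,f)$ be an SM system whose unsafe set satisfies Assumption~\ref{as:unsafe}, and take zero margins. Then $\mS$ is robustly safe if and only if
\[
\BB^*(x):=\max\left\{\inf_{\hx\in\Sigma}\PP^{\hx}(x),\ \inf_{\hx\in\Sigma}\QQ^{\hx}(x)\right\}-1
\]
is an RBC.
\end{proposition}
\paragraph*{Proof:} See Appendix~\ref{ap:dist}. \done

\begin{remark}[Comparison with the literature]\mbox{}
\begin{enumerate}
\item (Inherited ideas) The certificate~\eqref{eq:B} and the use of~\eqref{eq:convex} are due to~\cite{GZJ}. Advancing an order comparison by one time step is the basic move there and in~\cite{SB,SA}. The union of the intervals spanned by a set is its classical order-convex hull. Arguing from the largest function below given bounds is also classical, as with convex envelopes.
\item (What is simpler) The new step is the representation~\eqref{eq:K}, combined with maximality. It removes the dominance times and their case distinctions, the two separate dissipation proofs, the passage of dissipation through the maximum and the infimum, and the appeal to soundness of barrier certificates. One inclusion of intervals remains to be checked.
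\item (Existence results) For SIM systems with an upper-closed unsafe set, Alavi, Zamani, and Jafarpour~\cite[Theorem~3.1]{AZJ} show that robust safety is equivalent to the existence of some monotone inductive barrier certificate. That statement allows disturbances, but it covers neither two-sided unsafe sets nor the specific function~\eqref{eq:B}.
\end{enumerate}
\end{remark}

We turn to Problem~\ref{prob:finite}. For trajectories $\tx_1,\ldots,\tx_N$, which need not start in $\mX_0$, the template of~\cite{GZJ} is
\begin{equation}\label{eq:template}
\BB_N:=a+\sum_{k=1}^N\left(b_k\PP^{\tx_k}+c_k\QQ^{\tx_k}\right),\qquad a\in\RR,\quad b_k,c_k\ge0.
\end{equation}

\begin{theorem}[Robust Safety from Finitely Many Trajectories]\label{thm:trbc}
Suppose that the hypotheses of Theorem~\ref{thm:robust} hold for each $\tx_k$, and that $\BB_N$ satisfies~\eqref{eq:b1} and~\eqref{eq:b2} for a set $\mX_u\subseteq\mX$. Then $\{\BB_N\le0\}$ is forward invariant under every $f(\cdot,w)$, and the system is robustly safe.
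\end{theorem}
\paragraph*{Proof:}
By Theorem~\ref{thm:robust}, no term of~\eqref{eq:template} increases along a transition. Hence $\{\BB_N\le0\}$ is forward invariant. It contains $\mX_0$ and is disjoint from $\mX_u$. \done

\section{Envelope-based Control Synthesis}
In this section, we apply Lemma~\ref{lem:env} to closed-loop maps. All margins are zero, and the state and unsafe sets are arbitrary.

\subsection{Controlled Dominance Functions}
A trajectory $\tx$ is \emph{generated by} a feedback $\tpi:\mX\to\mU$ if its input at each time $t$ is $\tpi(\tx(t))$. Its \emph{controlled dominance functions} are given by~\eqref{eq:PQ}. For $T\ge1$, their \emph{truncations} $\PP^{\tx}_T$ and $\QQ^{\tx}_T$ are obtained by allowing only $t\le T-1$ in~\eqref{eq:PQ}. The next statement combines~\cite[Theorems~4 and~7]{GZJ}.

\begin{theorem}[Properties of Controlled Dominance Functions]\label{thm:control}
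Let $\tx$ be a trajectory of an SIM system $(\mX,\mX_0,\mU,f)$, generated by a nondecreasing feedback $\tpi$. Then:
\begin{enumerate}
\item (Monotonicity) $\PP^{\tx}$ and $-\QQ^{\tx}$ are nondecreasing.
\item (Dissipation) For $x\in\mX$ and $u\in\mU$,
\[
\PP^{\tx}(f(x,u))\le\PP^{\tx}(x)\ \text{ if }u\le\tpi(x),\qquad
\QQ^{\tx}(f(x,u))\le\QQ^{\tx}(x)\ \text{ if }u\ge\tpi(x).
\]
\item (Invariance) The sublevel sets of $\PP^{\tx}$ and $\QQ^{\tx}$ are forward invariant under $x\mapsto f(x,\tpi(x))$.
\item (Truncation) The claims about $\PP^{\tx}$ hold for $\PP^{\tx}_T$ if $\tx(T)\le\tx(T-1)$, and those about $\QQ^{\tx}$ hold for $\QQ^{\tx}_T$ if $\tx(T)\ge\tx(T-1)$.
\end{enumerate}
\end{theorem}
\paragraph*{Proof:} See Appendix~\ref{ap:control}. \done

\subsection{Trajectory-based Control Barrier Certificates}
Let $\tx_1,\ldots,\tx_N$ be generated by feedbacks $\tpi_1,\ldots,\tpi_N$. The inputs compatible with the template~\eqref{eq:template} at a state $x$ form the set
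\[
\Pi(x):=\{u\in\mU\mid u\le\tpi_k(x)\text{ whenever }b_k>0,\ \text{ and }u\ge\tpi_k(x)\text{ whenever }c_k>0\}.
\]

\begin{theorem}[Safe Controllers from Finitely Many Trajectories]\label{thm:tcbc}
Suppose that the system is SIM, each $\tpi_k$ is nondecreasing, $\BB_N$ satisfies~\eqref{eq:b1} and~\eqref{eq:b2}, and $\Pi(x)\ne\emptyset$ on $\mathcal{S}:=\{\BB_N\le0\}$. Then every feedback $\pi$ with $\pi(x)\in\Pi(x)$ on $\mathcal{S}$ makes $\mathcal{S}$ forward invariant, and the system is controlled safe.
\end{theorem}
\paragraph*{Proof:}
By Theorem~\ref{thm:control}, an input in $\Pi(x)$ increases no term of~\eqref{eq:template}. Hence the closed loop stays in $\mathcal{S}$, which contains $\mX_0$ and is disjoint from $\mX_u$. \done

\section{A Counterexample}
In this section, we show that Assumption~\ref{as:domain} cannot be deleted from Theorems~\ref{thm:robust} and~\ref{thm:trbc}, even for affine dynamics on a compact convex set.

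\begin{example}[Disturbances on an Unordered Segment]\label{ex:domain}
Write $p(s)=(s,-2s)$, and let
\[
\mX=\{p(s)\mid-4\le s\le4\},\qquad \mW=\{w\in\RR\mid 0\le w\le1\},\qquad f(p(s),w)=p(-s/2-w).
\]
Since $-3\le-s/2-w\le2$, the map $f$ takes values in $\mX$. No two distinct states are comparable, so the system is SM.
Assumption~\ref{as:lip} holds with $L_x=\frac12$, $L_w=2$, and $D_w=1$, which gives $r_t=4(1-2^{-t})$.

Take the trajectory $\tx\equiv(0,0)$, produced by the zero disturbance. The state $x=(3,-6)$ lies below $r_t\one$ for every $t\ge2$. Its successor $f(x,1)=(-\frac52,5)$ lies below $r_t\one$ for no $t$. Therefore
\[
\PP^{\tx}(x)=0<\alpha=\PP^{\tx}(f(x,1)),
\]
and dissipation fails. Moreover, for $\mX_0=\{x\}$ and $\mX_u=\{f(x,1)\}$, the function $\PP^{\tx}-1$ has the form~\eqref{eq:template} and satisfies~\eqref{eq:b1} and~\eqref{eq:b2}, although the system is not robustly safe.
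\end{example}

\section{Conclusion}
In this work, we identified the inf--max certificate of~\cite{GZJ} with the envelope of the order intervals spanned by trajectories, shifted by a constant. For disturbance-free monotone systems with an order-closed unsafe set, the characterization of safety then rests on two facts: a monotone map sends an interval into the interval between the images of its endpoints, and an interval with safe endpoints is safe. Since Lemma~\ref{lem:env} makes no use of the order, it may also be useful for other families of sets that the dynamics carry into one another.

\section*{APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Theorem~\ref{thm:robust}}\label{ap:robust}
Changing the sign of the state preserves the hypotheses and exchanges $\PP^{\tx}$ with $\QQ^{\tx}$, so we treat only $\PP^{\tx}$. It is the envelope of the sets $K_t=\{x\in\mX\mid x\le\tx(t)+r_t\one\}$. If $x\le y$, every $K_t$ containing $y$ contains $x$, which proves part~1.

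For part~2, by Lemma~\ref{lem:env} it suffices to show that $f(x,w)\in K_{t+1}$ for $x\in K_t$ and $w\in\mW$. Without disturbances, this is $f(x)\le f(\tx(t))=\tx(t+1)$.
Otherwise, there is $z\in\mX$ with $x\le z$ and $\norm{z-\tx(t)}\le r_t$. Under Assumption~\ref{as:domain}(i), take $z=\tx(t)+r_t\one$. Under~(ii), take the componentwise maximum of $x$ and $\tx(t)$, a device familiar from~\cite{CT}. With $\tilde{\mathbf{w}}$ the disturbance that produced $\tx$,
\[
f(x,w)\le f(z,w)\le f(\tx(t),\tilde{\mathbf{w}}(t))+(L_xr_t+L_wD_w)\one=\tx(t+1)+r_{t+1}\one.
\]
Part~3 is immediate from part~2. \done

\subsection{Proof of Proposition~\ref{prop:dist}}\label{ap:dist}
By~\eqref{eq:maxinf}, the function $\BB^*+1$ is the envelope of the sets
\[
K_m=\bigcup\big\{\,[\hx(s),\hy(t)]\;\big|\;\hx,\hy\in\Sigma,\ \min\{s,t\}=m\,\big\}.
\]
Fix $w\in\mW$. Replacing the disturbance of $\hx$ at time $s$ by $w$ gives $\hx'\in\Sigma$ with $\hx'(s+1)=f(\hx(s),w)$. In the same way we obtain $\hy'\in\Sigma$ with $\hy'(t+1)=f(\hy(t),w)$. By monotonicity, $f(\cdot,w)$ maps $[\hx(s),\hy(t)]$ into $[\hx'(s+1),\hy'(t+1)]$, and Lemma~\ref{lem:env} gives~\eqref{eq:b3}.
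Condition~\eqref{eq:b1} holds because $\mX_0\subseteq K_0$.
Condition~\eqref{eq:b2} says that none of these intervals meets $\mX_u$. By~\eqref{eq:convex}, and by taking $\hx=\hy$ and $s=t$, this is equivalent to robust safety. \done

\subsection{Proof of Theorem~\ref{thm:control}}\label{ap:control}
Changing the signs of the state and the input reduces the claims about lower dominance functions to those about upper ones.
The function $\PP^{\tx}$ is the envelope of the lower-closed sets $K_t=\{x\in\mX\mid x\le\tx(t)\}$, which gives part~1 as in Appendix~\ref{ap:robust}.

Let $\pi:\mX\to\mU$ satisfy $\pi\le\tpi$, and put $g(x)=f(x,\pi(x))$. For $x\in K_t$ we have $\pi(x)\le\tpi(x)\le\tpi(\tx(t))$, so
\[
g(x)\le f(\tx(t),\tpi(\tx(t)))=\tx(t+1).
\]
Lemma~\ref{lem:env} gives $\PP^{\tx}\circ g\le\PP^{\tx}$. Any input $u\le\tpi(x)$ is the value at $x$ of such a $\pi$, obtained by changing $\tpi$ at that one point. This proves part~2, and part~3 follows.

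For part~4, replace $K_t$ by $\emptyset$ for $t\ge T$, so that the envelope is $\PP^{\tx}_T$. The map $g$ still sends $K_t$ into $K_{t+1}$ for $t\le T-2$. It sends $K_{T-1}$ into itself because $\tx(T)\le\tx(T-1)$. Lemma~\ref{lem:env} therefore applies as before. \done

\end{document}
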